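# Spatial Uniformity in Diffusively-Coupled Systems with Misaligned Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sufficient condition for spatial uniformity in a compartmental ODE model in which each species diffuses on an undirected graph of its own. The condition contains Shafi's Lyapunov inequality as a special case. It imposes that inequality only on diagonal blocks of the Jacobian, and discounts the other entries by a constant that measures the overlap between the graphs. For large connected graphs with edge weights at least $d\ge1$, labelled independently at random, we show that the overlap is $O(d^{-1/4})$ with high probability. Suppose that each of a fixed number of species diffuses on such a graph and inhibits itself at unit rate, and that the other Jacobian entries are bounded by $K>1$. Weights of order $K^4$ then give global exponential synchronization, however large the number $N$ of compartments. For this class of systems on cycles, the order $K^4$ is optimal, whereas any condition that examines the graphs separately needs weights of order $N^2$. We also treat immobile species when the Jacobian is bounded, apply the results to ring oscillators, and extend the deterministic conditions to reaction-diffusion PDEs with no-flux boundary conditions.

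## 1 Introduction

Diffusion can synchronize an array of circuits or cells, and it can also destabilize a uniform state and create a pattern. Arcak [1] ruled out the second outcome with a Lyapunov inequality involving the Jacobian of the reaction and the algebraic connectivity of the network. Shafi [2] allowed a different graph or elliptic operator for each species; see also [3] and the input-output conditions of [4]. Tests in non-Euclidean norms are developed in [5, 6]. These conditions either assume a common graph or examine the graphs one at a time. On a cycle of $N$ compartments the algebraic connectivity is of order $N^{-2}$, so they call for very strong coupling in large networks.

The relative position of the graphs is known to matter. Del Genio et al. [7] derive variational equations for the local stability of multilayer networks, and find numerically that two unstable layers can be stable together. Belykh, Carter and Jeter [8] obtain global bounds from the traffic loads on edges, and Wu [9] gives global criteria for systems coupled through several directed networks. We know of no earlier global threshold for the model of [2] that allows arbitrarily large interactions between species and stays bounded as all the algebraic connectivities tend to zero.

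In Section 2 we study compartmental ODEs. Proposition 2.1 extends the main result of [2] by taking the overlap between the graphs into account. For two self-inhibiting species and nonnegative weights, it gives an exact threshold for a class of vector fields on every pair of graphs. Proposition 2.3 shows that, when the Jacobian is bounded and the overlap is small, the inequality of [2] is needed for only one mobile species at a time, taken together with the immobile ones. We then bound the overlap of randomly labelled graphs. This yields our main conclusion, Corollary 2.7: for large, randomly labelled networks, these weaker inequalities give synchronization with high probability at a coupling strength independent of $N$. The graphs need not be connected.

The overlap bound adapts the Kahn–Szemerédi division into light and heavy terms [10, 11], which has also been developed for sparse tensors [12]. We combine it with chaining to handle all Lipschitz reaction terms at once.

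Section 3 treats coupled ring oscillators, Section 4 treats reaction-diffusion PDEs, and Section 5 concludes.

## 2 Spatial uniformity in compartmental ODEs

Consider $n$ species in $N\ge2$ compartments. We regard the $k$-th species as a function $x_k$ on $\Omega=\{1,\dots,N\}$, and study

$$\dot x_k=f_k(x)-L_kx_k,\qquad k=1,\dots,n. \tag{1}$$

The $C^1$ vector field $f$ acts in each compartment and has Jacobian $J$. Each Laplacian $L_k$ is symmetric and positive semidefinite, with $L_k1_N=0$ and second smallest eigenvalue $\lambda_2^{(k)}$. Species $k$ is *mobile* if $L_k\neq0$, and *immobile* otherwise.

Write $\langle u\rangle=\bar u$ for the average of $u$ over $\Omega$, and set

$$\tilde u=u-\bar u,\qquad \|u\|^2=\langle|u|^2\rangle,\qquad \operatorname{Cov}(u,v)=\langle\tilde uv\rangle,\qquad \mathcal E_k(u)=\langle uL_ku\rangle .$$

Thus $\mathcal E_k(u)\ge\lambda_2^{(k)}\|\tilde u\|^2$. A set of species used as a subscript selects a subvector or a principal submatrix.

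With $\Lambda=\operatorname{diag}(\lambda_2^{(k)})$, the hypothesis of [2, Proposition 2.1] is that some $P\succ0$ and $\epsilon>0$ satisfy

$$P(J(x)-\Lambda)+(J(x)-\Lambda)^TP\preceq-\epsilon I,\qquad Pe_k=p_ke_k\ \text{ for mobile }k, \tag{2}$$

on a convex set $\mathcal X$, where $p_k=P_{kk}$. The second condition appears there as $Pe_ke_k^T+e_ke_k^TP\succeq0$. The two forms are equivalent because that matrix has only one nonzero diagonal entry. The conclusion is that, for some $C,c>0$, solutions that remain in $\mathcal X$ satisfy

$$\|\tilde x(t)\|\le Ce^{-ct}\|\tilde x(0)\|. \tag{3}$$

To compare the graphs, choose numbers $a_k<\lambda_2^{(k)}$ and put

$$\|u\|_{(k)}^2=\mathcal E_k(u)-a_k\|\tilde u\|^2 .$$

For a set $S$ of species and an integer $r\ge1$, the *overlap* $\gamma_r(k,S)$ is the least constant $\gamma$ such that

$$|\operatorname{Cov}(u,\Phi(w_1,\dots,w_r))|\le\gamma\,\|u\|_{(k)}\sum_{\nu=1}^r\|w_\nu\|_{(l_\nu)} \tag{4}$$

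for all functions $u,w_\nu$ on $\Omega$, all $l_1,\dots,l_r\in S$, and all $\Phi:\mathbb R^r\to\mathbb R$ that are 1-Lipschitz for the $\ell^1$ norm. We set $\gamma_r(k,\emptyset)=0$.

The overlap is finite, because the standard deviation of $\Phi(w)$ is at most $\sum_\nu\|\tilde w_\nu\|$. It is nondecreasing in $r$ and $S$. It is small when functions that vary slowly on graph $k$ are nearly uncorrelated with functions built from slowly varying ones on the graphs in $S$.

**Proposition 2.1.** *Partition the species into blocks $B$, and let $\mathcal X=\prod_B\mathcal X_B$ with each $\mathcal X_B$ convex. Let $P\succ0$ be block diagonal, with $Pe_k=p_ke_k$ for mobile $k$. Let $g_{kl}\ge0$, with $g_{kl}=0$ when $k$ and $l$ share a block. Suppose that on $\mathcal X$,*

$$P_BJ_B+J_B^TP_B\preceq2\operatorname{diag}(p_ka_k)_{k\in B}\quad\text{for every block }B, \tag{5}$$

$$|(PJ)_{kl}|\le p_kg_{kl}\quad\text{for }k,l\text{ in different blocks}. \tag{6}$$

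*Put $S_k=\{l:g_{kl}>0\}$ and $M_{kl}=\gamma_n(k,S_k)\,g_{kl}$. If the symmetric part of $\operatorname{diag}(p)(I-M)$ is positive definite, then (3) holds for all solutions of (1) that remain in $\mathcal X$.*

**Proof.** The function $V=\frac12\langle\tilde x^TP\tilde x\rangle$ satisfies

$$\dot V=\sum_B\langle\tilde x_B^TP_Bf_B(x)\rangle-\sum_kp_k\mathcal E_k(x_k).$$

Let $x^B$ be $x$ with $x_B$ replaced by $\bar x_B$. The segment from $x^B$ to $x$ lies in $\mathcal X$. Integrating (5) along it gives, in each compartment,

$$\tilde x_B^TP_B\big(f_B(x)-f_B(x^B)\big)\le\sum_{k\in B}p_ka_k\tilde x_k^2 .$$

Fix a time and $k\in B$. By (6), $(Pf)_k(x^B)$ is a 1-Lipschitz function, for the $\ell^1$ norm, of the variables $p_kg_{kl}x_l$ with $l\in S_k$. This function is the same in every compartment. McShane's theorem extends it to the whole space with the same constant. Writing $\rho_k=\|x_k\|_{(k)}$, we obtain from (4)

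$$\operatorname{Cov}\big(x_k,(Pf)_k(x^B)\big)\le p_k\rho_k\sum_lM_{kl}\rho_l .$$

Therefore

$$\dot V\le-\rho^T\operatorname{diag}(p)(I-M)\rho. \tag{7}$$

Since $\rho_k^2\ge(\lambda_2^{(k)}-a_k)\|\tilde x_k\|^2$, we have $\dot V\le-2cV$ for some $c>0$. $\square$

With a single block and $a_k=\lambda_2^{(k)}-\epsilon/(2p_k)$, we have $M=0$ and (5) becomes (2). This recovers [2, Proposition 2.1]. With singleton blocks, (5) asks only that $\partial_kf_k\le a_k$.

The overlap with a single graph can be computed from an eigenvalue problem. Let $H_k=L_k-a_kI$, acting on functions of mean zero. Suppose graph $l$ has nonnegative weights and $a_l\le0$. Then $\|w\|_{(l)}^2$ is a nonnegative combination of the squares $(w(i)-w(j))^2$, and Minkowski's inequality gives

$$\|\Phi(w_1,\dots,w_r)\|_{(l)}\le\sum_\nu\|w_\nu\|_{(l)}. \tag{8}$$

This is the usual contraction property of Dirichlet forms. It shows that $\Phi(w)=w_1$ is extremal in (4), so

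$$\gamma_r(k,\{l\})=\gamma_{kl}:=\big\|H_k^{-1/2}H_l^{-1/2}\big\|_{\rm op}. \tag{9}$$

**Corollary 2.2.** *Let $n=2$, let both graphs have nonnegative weights, and let $a_1,a_2<0$ and $g_{12},g_{21}>0$. Consider the vector fields on $\mathbb R^2$ with $\partial_kf_k\le a_k$ and $|\partial_lf_k|\le g_{kl}$ for $l\ne k$. All of them satisfy (3) if and only if $g_{12}g_{21}\gamma_{12}^2<1$. Otherwise (1) has a nonuniform equilibrium for a linear member of the class.*

**Proof.** For sufficiency, use Proposition 2.1 with singleton blocks and $P=\operatorname{diag}(g_{21},g_{12})$.

If the inequality fails, choose $0<c_{kl}\le g_{kl}$ with $c_{12}c_{21}\gamma_{12}^2=1$. By (9), some $u\neq0$ of mean zero satisfies $H_1^{-1}H_2^{-1}u=\gamma_{12}^2u$. Then $(u,\,c_{21}H_2^{-1}u)$ is an equilibrium for $f=(a_1x_1+c_{12}x_2,\ c_{21}x_1+a_2x_2)$. $\square$

For the rest of this section we take $a_k=-1$, so that $\|u\|_{(k)}^2=\|\tilde u\|^2+\mathcal E_k(u)$.

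An immobile species has no graph to smooth it, so its overlaps need not be small. The next result avoids them, and allows the immobile species to interact strongly with all the others.

**Proposition 2.3.** *Let $U$ be the set of immobile species, and partition the nonempty set $D$ of mobile species into groups. Let $\lambda_k\ge0$, with $\lambda_k=0$ for $k\in U$, and put $\hat J=J-\operatorname{diag}(\lambda_k)$. Suppose $\|J\|_{\rm op}\le K$ on $\mathbb R^n$. Suppose also that for some $\epsilon>0$ and each group $B$ there is a matrix $Q^B\succ0$, indexed by $B\cup U$, such that*

$$Q^B\hat J_{B\cup U}+\hat J_{B\cup U}^TQ^B\preceq-\epsilon I\ \text{ on }\mathbb R^n,\qquad Q^Be_k=q_ke_k\ \text{ for }k\in B. \tag{10}$$

*Then there are $r,\gamma_0,C,c>0$, depending only on $n,K,\epsilon$ and the $Q^B$, such that (3) holds on every network with*

$$\lambda_2^{(k)}\ge\lambda_k\quad\text{and}\quad\gamma_r(k,D\setminus B)\le\gamma_0\qquad\text{for all }B\text{ and }k\in B.$$

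**Proof.** Put $\sigma=\|\tilde x(0)\|$ and fix $T>0$. The constants $C,c$ depend only on the stated data, and $C_T$ may also depend on $T$. They may change from line to line. From $\frac12\frac d{dt}\|\tilde x\|^2\le K\|\tilde x\|^2-\sum_k\mathcal E_k(x_k)$ we get

$$\sup_{t\le T}\|\tilde x(t)\|^2+\int_0^T\sum_k\|x_k\|_{(k)}^2\,dt\le C_T\sigma^2. \tag{11}$$

*Discretization in time.* For $s\le t\le T$, put $v=\tilde x_l(t)-\tilde x_l(s)$. By (11) and the Cauchy–Schwarz inequality for $\mathcal E_l$,

$$\frac d{dt}\|v\|^2=2\operatorname{Cov}(v,f_l(x(t)))-2\mathcal E_l(x_l(t))+2\langle x_l(s)L_lx_l(t)\rangle\le C_T\sigma^2+\tfrac12\mathcal E_l(x_l(s)).$$

Fix a group $B$ and let $w=x_{D\setminus B}$. Divide $[0,T]$ into intervals $I_j$ of equal length $h$. Put $w^j=h^{-1}\int_{I_j}\tilde w\,dt$, and let $\hat w(t)=\bar w(t)+w^j$ on $I_j$. The last inequality and (11) give

$$\int_0^T\|w-\hat w\|^2dt=\sum_j\frac1h\iint_{s<t,\ s,t\in I_j}\|\tilde w(t)-\tilde w(s)\|^2\,ds\,dt\le C_Th\sigma^2. \tag{12}$$

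By (11) we also have $\sum_j\sum_{l\in D\setminus B}\|w^j_l\|_{(l)}\le C_T\sigma/h$.

*The mobile species.* Write the arguments of $f$ in the order $B$, $D\setminus B$, $U$. In each compartment, solve

$$\dot z=f_U(\bar x_B,\hat w,z),\qquad z(0)=\bar x_U(0).$$

Let $\zeta=(\tilde x_B,\,x_U-z)$ and $W=\frac12\langle\zeta^TQ^B\zeta\rangle$. When differentiating $W$, first replace $w$ by $\hat w$ in $f(x)$, at a cost of at most $C\|\zeta\|\,\|w-\hat w\|$. Then integrate (10) along the segment from $(\bar x_B,\hat w,z)$ to $(x_B,\hat w,x_U)$. The resulting terms $q_k\lambda_k\|\tilde x_k\|^2$ are absorbed by $-q_k\mathcal E_k(x_k)$. Hence

$$\dot W\le-cW+C\|w-\hat w\|^2+\sum_{k\in B}q_k\operatorname{Cov}\big(x_k,f_k(\bar x_B,\hat w,z)\big).$$

Fix $t\le T$. The value of $f_k(\bar x_B,\hat w,z)$ in a compartment is a function of the values of the $w^j_l$ in that compartment. This function is the same in every compartment, and by Grönwall's inequality it is $C_T$-Lipschitz for the $\ell^1$ norm. With $r=nT/h$, each covariance is therefore at most $C_T\gamma_0\|x_k\|_{(k)}\sigma/h$.

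Integrate, use (11) and (12), and sum over the groups. This gives

$$\|\tilde x_D(t)\|^2\le\big(Ce^{-ct}+C_T(h+\gamma_0/h)\big)\sigma^2,\qquad t\le T. \tag{13}$$

*The immobile species.* Let $Q$ be the principal submatrix on $U$ of any one $Q^B$, and put $W_U=\frac12\langle\tilde x_U^TQ\tilde x_U\rangle$. Restricting (10) to $U$ gives

$$\dot W_U=\big\langle\tilde x_U^TQ\big(f_U(x)-f_U(\bar x)\big)\big\rangle\le-cW_U+C\|\tilde x_D\|^2 .$$

So (13) also holds for $\tilde x$, with new constants.

Choose first $T$, then $h$, and then $\gamma_0$, so that $\|\tilde x(T)\|\le\sigma/2$. Iterating this bound and using (11) between multiples of $T$ proves (3). $\square$

Condition (2) on $\mathbb R^n$ implies (10) with $\lambda_k=\lambda_2^{(k)}$, by restriction to principal submatrices. With singleton groups, (10) involves no Jacobian entry that links two different mobile species.

We now show that small overlap is typical. Say that a graph has *local strength* $d\ge1$ if its weights are nonnegative and, after all edges of weight less than $d$ are deleted, every component has at least $\sqrt d$ vertices. Any connected graph with edge weights at least $d$ qualifies once $N\ge\sqrt d$. Put

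$$m=\lfloor\log_2\sqrt d\rfloor,\qquad b_s=2^{m-s}\quad(0\le s\le m).$$

**Lemma 2.4.** *If graph $l$ has local strength $d$, there are partitions $\mathcal P_0,\dots,\mathcal P_m$ of $\Omega$ and sets of functions $\mathcal N_0,\dots,\mathcal N_m$ with the following properties.*

1. *Each partition refines the preceding one, and the cells of $\mathcal P_s$ have between $b_s$ and $2b_s$ elements.*
2. *The set $\mathcal N_s$ has at most $(3\cdot2^s)^{N/b_s}$ members. Each has mean zero, has norm at most 1, and is constant on the cells of $\mathcal P_s$.*
3. *If $\bar w=0$ and $\|w\|_{(l)}\le1$, then $\|w-w^s\|\le6\cdot2^{-s}$ for some $w^s\in\mathcal N_s$.*

**Proof.** We use Sekanina's ordering of a tree [13]. In each component, take a rooted spanning tree with weights at least $d$, and its depth-first tour, which crosses every edge twice. List each vertex of even depth at its first visit, and each vertex of odd depth at its last visit.

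The root is listed at time 0. At an odd time $t$ the tour either leaves a vertex of odd depth for the last time, or steps to a new vertex of even depth. A vertex is thus listed at time $t$ or $t+1$, so consecutive listing times differ by at most 3. By Cauchy–Schwarz, the squared differences of $w$ between consecutive entries of the lists sum to at most $6N\mathcal E_l(w)/d$.

Cut each list into intervals of between $b_0$ and $2b_0$ entries to obtain $\mathcal P_0$. Bisect the intervals repeatedly, as evenly as possible, to obtain the other partitions. Let $\Pi_s$ average over the cells of $\mathcal P_s$.

On an interval of $j$ entries, the sum of squared deviations from the mean is at most $j^2$ times the sum of squared consecutive differences. Therefore

$$\|w-\Pi_sw\|^2\le24\,b_s^2\,\mathcal E_l(w)/d\le24\cdot4^{-s}\mathcal E_l(w).$$

The functions of mean zero that are constant on the cells of $\mathcal P_s$ form a space of dimension at most $N/b_s$. Take for $\mathcal N_s$ a maximal $2^{-s}$-separated subset of its unit ball. The standard volume bound gives its size. $\square$

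The next lemma is the estimate of heavy terms from [10, 11], in a form suited to partitions.

**Lemma 2.5.** *Take two partitions of $\Omega$ whose cells have at least $b\ge1$ elements, and apply a uniformly random permutation to the first. With probability at least $1-b^5N^{-4}$,*

$$\big\langle|uz|\,\mathbf 1\{|uz|>\sqrt b\}\big\rangle\le C/\sqrt b$$

*for all $u,z$ of norm at most 1 that are constant on the cells of the first and second partition respectively. The constant $C$ is absolute.*

**Proof.** Let $\mu(A)=|A|/N$. For nonempty unions $A,A'$ of cells of the two partitions, put $\alpha=\max\{\mu(A),\mu(A')\}$ and $\chi=\mu(A\cap A')$. We first show that, with the stated probability, all such pairs satisfy

$$\chi\log\frac{\chi}{e\,\mu(A)\mu(A')}\le\frac{7\alpha}b\log\frac e\alpha. \tag{14}$$

Put $s=\alpha N\ge b$. For a fixed pair and an integer $i\ge1$,

$$\Pr(|A\cap A'|\ge i)\le\binom{|A'|}i\Big(\frac{|A|}N\Big)^i\le\Big(\frac{e|A||A'|}{Ni}\Big)^i .$$

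Taking the least $i$ for which $\chi=i/N$ violates (14), we see that the pair fails with probability at most $(eN/s)^{-7s/b}$.

Each partition has at most $N/b$ cells, and a union of size at most $s$ uses at most $s/b$ of them. The number of such unions is at most $\alpha^{-s/b}(1+\alpha)^{N/b}\le(eN/s)^{s/b}$. Since $s\log(eN/s)$ increases on $[1,N]$, the total failure probability is at most

$$\sum_{b\le s\le N}(eN/s)^{-5s/b}\le b^5N^{-4}.$$

Now assume (14). For $p,q\in\mathbb Z$ let

$$A_p=\{2^{p-1}<|u|\le2^p\},\qquad A_q'=\{2^{q-1}<|z|\le2^q\},\qquad\chi_{pq}=\mu(A_p\cap A'_q).$$

Both $\sum_p4^p\mu(A_p)$ and $\sum_q4^q\mu(A_q')$ are at most 4. We must bound $\sum2^{p+q}\chi_{pq}$ over the pairs with $R:=2^{p+q}/\sqrt b>1$. By symmetry it suffices to treat those with $\mu(A_p)\ge\mu(A'_q)$. Put $G=\sqrt b\,2^{p-q}$ and distinguish three cases.

(i) The pairs with $\chi_{pq}\le e^2R\,\mu(A_p)\mu(A'_q)$ contribute at most $16e^2/\sqrt b$.

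(ii) The pairs with $G\le1$ have $2^{p+q}\le4^q/\sqrt b$, and contribute at most $4/\sqrt b$.

(iii) For the remaining pairs, $4^p=RG>1$, so $p\ge1$. Put $\alpha_p=\max\{\mu(A_p),16^{-p}\}$. The right side of (14) increases with $\alpha\in(0,1]$, and the logarithm on the left exceeds $1+\log R$. Hence

$$\chi_{pq}\le\frac{7\alpha_p}b\cdot\frac{1+2\log R+2\log G}{1+\log R},\qquad\text{so}\qquad 2^{p+q}\chi_{pq}\le\frac{14}{\sqrt b}\,4^p\alpha_p\,\frac{1+\log G}G .$$

For fixed $p$, the values $G>1$ lie in a geometric progression of ratio 2, so the last factor has a bounded sum over $q$. Finally, $\sum_{p\ge1}4^p\alpha_p\le5$. $\square$

**Proposition 2.6.** *For each $r$ there is a constant $C_r\ge1$ with the following property. Let $k\notin S$, let graph $k$ and the graphs in $S$ have local strength $d$, and let $N\ge N_0(n,r,d)$. Relabel the vertices of graph $k$ by a uniformly random permutation $\pi$. Then, with probability at least $1-N^{-3}$,*

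$$\gamma_r(k,S)\le C_r\,d^{-1/4}.$$

**Proof.** In this proof $C$ denotes constants that depend only on $r$. By translation, scaling and a change of sign, it suffices to bound $\langle u\,\Phi(w)\rangle$ from above when

$$\bar u=0,\qquad\bar w=0,\qquad\Phi(0)=0,\qquad\|u\|_{(k)}\le1,\qquad\sum_\nu\|w_\nu\|_{(l_\nu)}\le1.$$

In particular, $|w|_1\le\sqrt N$ in every compartment.

*Reduction to finitely many $\Phi$.* For $0\le i\le\lceil\log_2N\rceil$, restrict $\xi\mapsto2^{-i}\Phi(2^i\xi)$ to the unit $\ell^1$ ball. By Arzelà–Ascoli, these restrictions lie in a fixed compact set of continuous functions. Partition that set into finitely many classes of diameter at most $2^{-m}$, and keep one $\Phi$ for each sequence of classes that occurs.

This leaves at most $N^{C(r,d)}$ representatives. On $|\xi|_1\le\sqrt N$, a function differs from its representative by at most $2^{-m}(1+2|\xi|_1)$. The replacement therefore changes $\langle u\,\Phi(w)\rangle$ by at most $3\cdot2^{-m}$, and we may assume that $\Phi$ is a representative.

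*Chaining.* Apply Lemma 2.4 to each graph before relabelling, and transport the partitions and nets of graph $k$ by $\pi$. Choose approximations $u^s$ and $w_\nu^s$ from the nets, and put $u^{-1}=0$, $w^{-1}=0$. Then

$$\langle u\,\Phi(w)\rangle\le C2^{-m}+\langle u^m\Phi(w^m)\rangle=C2^{-m}+18^2r\sum_{s,t=0}^m2^{-s-t}\langle\phi_s\psi_t\rangle, \tag{15}$$

where

$$\phi_s=\frac{2^s}{18}(u^s-u^{s-1}),\qquad\psi_t=\frac{2^t}{18r}\big(\Phi(w^t)-\Phi(w^{t-1})\big).$$

Fix $s,t$, and write $j=\max\{s,t\}$ and $b=b_j$. The function $\phi_s$ and the functions $z_\nu=2^t|w^t_\nu-w_\nu^{t-1}|/18$ have norm at most 1. Each is constant on the cells of the partition $\mathcal P_j$ of its own graph. Also $\bar\phi_s=0$ and $|\psi_t|\le\frac1r\sum_\nu z_\nu$, so $\|\psi_t\|\le1$.

*Heavy terms.* Since $|\psi_t|\le\max_\nu z_\nu$,

$$|\phi_s\psi_t|\,\mathbf 1\{|\phi_s\psi_t|>\sqrt b\}\le\sum_\nu|\phi_s|z_\nu\,\mathbf 1\{|\phi_s|z_\nu>\sqrt b\}.$$

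Apply Lemma 2.5 at each level and to each graph in $S$. Outside an event of probability $n(m+1)d^{5/2}N^{-4}$, all these expressions have average at most $C/\sqrt b$.

*Light terms.* Write $\phi_s=\phi\circ\pi$ and $\psi_t=\psi$. The pair $(\phi,\psi)$ is determined by $2r+2$ net points, the indices $l_\nu$, and $\Phi$. For $N\ge N_0$ it therefore belongs to a deterministic family of size at most

$$(3\cdot2^j)^{(2r+2)N/b}\,n^rN^{C(r,d)}\le\exp\big(C(j+1)N/b\big). \tag{16}$$

Fix a pair in this family with $\bar\phi=0$ and $\|\phi\|,\|\psi\|\le1$. Let $y(i',i)=\phi(i')\psi(i)$ if this product has modulus at most $\sqrt b$, and let $y(i',i)=0$ otherwise. The light terms sum to $Y=\sum_iy(\pi(i),i)$.

Since $\bar\phi=0$, the average of $y(i',i)$ over $i'$ is at most $\psi(i)^2/\sqrt b$. The average of its square is at most $\psi(i)^2$. Using $e^\theta\le1+\theta+\theta^2$ for $|\theta|\le1$, we get

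$$\frac1N\sum_{i'}e^{y(i',i)/\sqrt b}\le e^{2\psi(i)^2/b}.$$

The permanent inequality of Carlen, Lieb and Loss [14, Theorem 1.1] states that every nonnegative $N\times N$ matrix $F$ satisfies

$$\mathbb E\prod_iF(\pi(i),i)\le\prod_i\Big(\frac1N\sum_{i'}F(i',i)^2\Big)^{1/2}.$$

With $F=e^{y/(2\sqrt b)}$ this gives $\mathbb E\,e^{Y/(2\sqrt b)}\le e^{N/b}$. By Markov's inequality,

$$\Pr\big(Y/N\ge2(\tau+1)/\sqrt b\big)\le e^{-\tau N/b}.$$

Take $\tau=C(j+1)+1$, with $C$ from (16), and apply a union bound over the family and over $s,t$. Outside an event of probability $(m+1)^2e^{-N/\sqrt d}$, every such $Y/N$ is at most $C(j+1)/\sqrt b$.

*Summation.* For $N\ge N_0$ the two exceptional probabilities add up to at most $N^{-3}$. Off these events, since $j\le s+t$,

$$\langle\phi_s\psi_t\rangle\le C(s+t+1)\,2^{(s+t-m)/2}.$$

Substitution into (15) gives $\langle u\,\Phi(w)\rangle\le C2^{-m/2}\le Cd^{-1/4}$. $\square$

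Combining this bound with the two deterministic conditions gives thresholds that do not grow with the network.

**Corollary 2.7.**

*(a) Let $f$ satisfy the hypotheses of Proposition 2.3. There are $d_0,N_0,C,c$, depending only on $n,K,\epsilon$ and the $Q^B$, with the following property. Let $N\ge N_0$, and give each mobile species any graph of local strength $d_0$ with $\lambda_2^{(k)}\ge\lambda_k$. Relabel the graphs using one uniformly random permutation for each group, chosen independently. Then, with probability at least $1-nN^{-3}$, (3) holds for all solutions.*

*(b) Let $K\ge1$ and $N\ge N_0(n,K)$. Take any $n$ graphs of local strength $(2nC_nK)^4$, and relabel them independently and uniformly at random. With probability at least $1-nN^{-3}$, the following holds simultaneously for all $f$ and all boxes $\mathcal X$. If*

$$\partial_kf_k\le-1,\qquad|\partial_lf_k|\le K\quad(l\neq k) \tag{17}$$

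*on $\mathcal X$, then every solution that remains in $\mathcal X$ satisfies $\|\tilde x(t)\|\le e^{-t/2}\|\tilde x(0)\|$.*

**Proof.** For (a), choose $d_0\ge1$ with $C_rd_0^{-1/4}\le\gamma_0$. For each mobile $k$, condition on the permutations of the other groups and apply Proposition 2.6. A union bound and Proposition 2.3 finish the proof.

For (b), the same argument gives $\gamma_n(k,\{l:l\ne k\})\le1/(2nK)$ for all $k$. Use Proposition 2.1 with singleton blocks and $P=I$. Then $\|M\|_{\rm op}\le\frac12$, and (7) gives $\dot V\le-V$. $\square$

In part (b), and in part (a) when all $\lambda_k=0$, every one of the graphs may be disconnected. We next examine the exponent 4, the role of the labelling, and the sign condition in (17).

**Proposition 2.8.** *Let $n\ge2$. In (a) and (b), let graphs 1 and 2 be cycles through all $N\ge3$ compartments, with edge weight $d>0$.*

*(a) If $d\le(K^4-4)/16$ and $N$ is sufficiently large, then for every labelling some linear $f$ satisfying (17) gives (1) a nonuniform equilibrium.*

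*(b) If the two cycles coincide, the same failure occurs whenever $4d\sin^2(\pi/N)\le K-1$.*

*(c) Let all species be mobile, and let $f(x^*)=0$. Suppose that for some $r$ and $\gamma_0>0$, (3) holds on $\mathbb R^n$ with the same $C,c$ for all networks whose overlaps $\gamma_r(k,\{l:l\ne k\})$ are at most $\gamma_0$. Then $\partial_kf_k(x^*)\le-c$ for every $k$.*

**Proof.** For (a) and (b), take $f_k=-x_k$ for $k>2$. By Corollary 2.2 it suffices to show that $K\gamma_{12}\ge1$. In (b) this follows from $\gamma_{12}=(1+4d\sin^2(\pi/N))^{-1}$.

For (a), let $G_k=(I+L_k)^{-1}$ on $\mathbb R^N$. These matrices have nonnegative entries, and all diagonal entries of $G_1^j$ and $G_2^j$ equal one number $\omega_j$. Splitting off the constant functions and using (9) gives

$$N\omega_2\omega_1\le\operatorname{tr}(G_1^2G_2)=\operatorname{tr}\big(G_1\cdot G_1^{1/2}G_2G_1^{1/2}\big)\le1+\gamma_{12}^2N\omega_1 .$$

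Here $\omega_1\ge1/(1+4d)$, and as $N\to\infty$,

$$\omega_2\to\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{(1+2d-2d\cos\theta)^2}=\frac{1+2d}{(1+4d)^{3/2}}>\frac1{2\sqrt{1+4d}}\ge\frac1{K^2}.$$

Thus $K\gamma_{12}\ge1$ for large $N$, uniformly over the labellings.

For (c), Proposition 2.6 provides networks of disconnected graphs whose overlaps are at most any given $\gamma\in(0,\gamma_0]$. Estimate (3) passes to solutions $u$ of the linearization of (1) at $x^*$. Choose $\phi$ with $\bar\phi=0$, $\|\phi\|=1$ and $L_k\phi=0$. Start with $u_k=\phi$ and all other species zero. Then $\beta=\operatorname{Cov}(\phi,u_k)$ satisfies $\beta(0)=1$ and

$$|\dot\beta-J_{kk}(x^*)\beta|\le\gamma\sum_{l\ne k}|J_{kl}(x^*)|\,\|u_l\|_{(l)} .$$

By (11) for the linear system, the right side has integral at most $C_T\gamma$ on $[0,T]$. Letting $\gamma\to0$ gives $e^{J_{kk}(x^*)T}\le Ce^{-cT}$ for every $T$. $\square$

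Part (b) applies to every sufficient condition that is unchanged when the graphs are relabelled separately, whatever norm or Lyapunov function it uses. To cover the class (17) on cycles, such a condition must require $d>(K-1)N^2/(4\pi^2)$. Corollary 2.7(b) replaces this by a multiple of $K^4$. By part (a), no choice of labelling does better than that order.

## 3 Ring oscillator example

We return to the circuit studied in [2]:

$$\dot x_k=-\eta_kx_k\pm\alpha_k\tanh(\beta_kx_{k-1})-L_kx_k,\qquad k\in\mathbb Z/n\mathbb Z. \tag{18}$$

The sign is negative for $k=1$ only, the parameters are positive, and the edge weights are nonnegative. Let $D\ne\emptyset$ be the set of coupled stages, and let $\kappa(k)$ be the last coupled stage at or before $k$ in cyclic order. Take $a_k=-\eta_k$ in (9). We claim that the circuits synchronize exponentially if

$$\prod_{k=1}^n\alpha_k\beta_k\ \prod_{k\in D}\gamma_{k,\kappa(k-1)}<\prod_{k\notin D}\eta_k. \tag{19}$$

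To see this, put $\rho_k=\|x_k\|_{(\kappa(k))}$ and define

$$V_k=\tfrac12\|\tilde x_k\|^2,\quad\theta_k=\alpha_k\beta_k\gamma_{k,\kappa(k-1)}\quad(k\in D),\qquad\quad V_k=\frac{\rho_k^2}{2\eta_k},\quad\theta_k=\frac{\alpha_k\beta_k}{\eta_k}\quad(k\notin D).$$

Use (9) for coupled stages. For uncoupled stages use (8) and $\kappa(k)=\kappa(k-1)$. In both cases,

$$\dot V_k\le-\rho_k^2+\theta_k\rho_k\rho_{k-1}.$$

By (19), $\theta=(\prod_k\theta_k)^{1/n}<1$. Choose $q_k>0$ with $q_k\theta_k=\theta q_{k-1}$. Then

$$\frac d{dt}\sum_kq_k^2V_k\le-(1-\theta)\sum_kq_k^2\rho_k^2,$$

which proves the claim.

Condition (19) complements the secant criterion used in [2]. To compare them, take $n=3$, $\eta_k=1$ and $\alpha_k\beta_k=K>2$. Couple stages 1 and 2 only, each through a cycle with edge weight $d$. The secant criterion reads

$$K^3<8\big(1+4d\sin^2(\pi/N)\big)^2,$$

and so requires $d$ of order $N^2$.

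When the cycles coincide, this order is necessary for (3). With $\lambda=4d\sin^2(\pi/N)$, the first nonconstant mode at the origin has characteristic polynomial $(s+1+\lambda)^2(s+1)+K^3$. For small $\lambda$ it has a root with positive real part.

Condition (19) reads $K^3\gamma_{12}^2<1$. Suppose the second cycle visits the circuits in random order, and fix $d>C_1^4K^6$. By Proposition 2.6, the condition holds with probability at least $1-N^{-3}$ for every sufficiently large $N$. With the same number of resistors, the required conductance no longer grows with the array.

## 4 Spatial uniformity in reaction-diffusion equations

Let $\Omega$ now be a bounded connected Lipschitz domain, and consider

$$\partial_tx_k=f_k(x)+\nabla\cdot(A_k(\xi)\nabla x_k),\qquad(A_k\nabla x_k)\cdot\mathbf n=0\ \text{ on }\partial\Omega. \tag{20}$$

Each $A_k$ is symmetric and bounded, and is either uniformly positive definite or zero. Let $\langle\cdot\rangle$ be the average over $\Omega$, put $\mathcal E_k(u)=\langle\nabla u\cdot A_k\nabla u\rangle$, and let $\lambda_2^{(k)}$ be the infimum of $\mathcal E_k(u)/\|\tilde u\|^2$.

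Define the overlaps by (4), with functions in $H^1(\Omega)$ for mobile species and in $L^2(\Omega)$ for immobile ones. As in [2], we consider classical solutions and do not address their existence. We take this to include the regularity needed to differentiate under the integral and to apply Green's formula.

**Proposition 4.1.** *Propositions 2.1 and 2.3 hold for classical solutions of (20), with $\|\cdot\|$ the normalized $L^2(\Omega)$ norm.*

**Proof.** Put $L_ku=-\nabla\cdot(A_k\nabla u)$. Green's formula and the boundary condition give $\langle vL_kx_k\rangle=\langle\nabla v\cdot A_k\nabla x_k\rangle$. This form is symmetric and positive semidefinite, vanishes on constants, and satisfies $\mathcal E_k(u)\ge\lambda_2^{(k)}\|\tilde u\|^2$. The two proofs use no other property of $L_k$. They use $\Omega$ only as a probability space, and the average of a function with values in a convex subset of $\mathbb R^n$ lies in that subset. Both proofs therefore apply without change. $\square$

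A single block again gives condition (2), which is also the PDE condition of [2]. The improvement is visible in a layered medium.

**Corollary 4.2.** *Let $n\ge2$, $\Omega=(0,\pi)^n$ and $0<\delta\le d$. Let $A_k$ be diagonal, with entry $\delta$ in position $k$ and $d$ elsewhere. Suppose that (17) holds on a box $\mathcal X$ and that*

$$2(n-1)K<\sqrt{1+d}.$$

*Then classical solutions that remain in $\mathcal X$ satisfy (3), with constants independent of $\delta$.*

**Proof.** Take $a_k=-1$. In (4), let $u^\circ$ be the average of $u$ over all coordinates except $\xi_k$. Let $w_\nu^\circ$ be the average of $w_\nu$ over all coordinates except $\xi_{l_\nu}$. Expansion in cosines gives $\|u-u^\circ\|\le(1+d)^{-1/2}\|u\|_{(k)}$, and likewise for each $w_\nu$.

If every $l_\nu\ne k$, then $u^\circ$ and $\Phi(w^\circ)$ depend on disjoint sets of coordinates and are uncorrelated. Hence

$$|\operatorname{Cov}(u,\Phi(w))|\le\|u-u^\circ\|\sum_\nu\|\tilde w_\nu\|+\|\tilde u\|\sum_\nu\|w_\nu-w_\nu^\circ\|.$$

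It follows that $\gamma_r(k,\{l:l\ne k\})\le2(1+d)^{-1/2}$ for every $r$. With singleton blocks and $P=I$, we get $\|M\|_{\rm op}\le2(n-1)K/\sqrt{1+d}<1$, and (7) gives the result. $\square$

In this example $\lambda_2^{(k)}=\delta$, so (2) requires $J(x)-\delta I$ to be Hurwitz. That fails for small $\delta$ as soon as $f$ has a linearly unstable equilibrium in $\mathcal X$.

## 5 Conclusion

The Lyapunov inequality of [2] can be weakened by using the relative position of the diffusion graphs or operators. When the Jacobian is bounded and the overlap is small, it suffices to check principal submatrices that contain one mobile species each. For large, randomly labelled networks this gives coupling thresholds independent of the network size. For the class (17) on cycles, the threshold has the optimal order $K^4$.

We have not optimized the constants, and we claim no optimal dependence on $K$ when immobile species are present. Directed graphs are not treated. It would also be useful to have efficiently computable bounds on the overlap with several graphs, since the spectral formula (9) covers one graph at a time.
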